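# The cost of small penalty parameters in generating set search with problem-independent directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving a linearly constrained augmented Lagrangian subproblem by generating set search, when the directions are chosen without knowledge of the objective or the general constraints. For penalty parameters $\mu_1\le\dots\le\mu_m\le1$ and tolerance $\omega$, the standard analysis gives order $\omega^{-2}/\mu_1$ function evaluations. For smooth data satisfying the usual rank condition, we construct larger sets of directions that reduce this to order $\omega^{-2}/\sqrt{\mu_1\mu_2}$, where $\mu_2=1$ if there is only one general constraint. The constants depend on the dimension, the regularity of the data, and the initial optimality gap. For a primal–dual stopping test, we also determine the trade-off between the number of directions and the number of iterations. Matching lower bounds hold for predetermined directions and nonincreasing step lengths, with complete polls when evaluations are counted. The same order of evaluations is necessary for every descent method with rotation-invariant random steps, however their lengths are adapted.

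## 1 Introduction

We are concerned with the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad Ax\ge b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth but only their values are available. Kolda, Lewis, and Torczon [12] solve (1) within the augmented Lagrangian framework of Conn, Gould, Sartenaer, and Toint [4]. Each outer iteration applies generating set search (GSS) to the subproblem

$$\text{minimize }\ \Phi(x)=f(x)+\sum_{j=1}^m\Big[\lambda_jc_j(x)+\frac{c_j(x)^2}{2\mu_j}\Big]\quad\text{subject to}\quad Ax\ge b. \tag{2}$$

Different constraints may carry different penalty parameters. We number them so that $0<\mu_1\le\dots\le\mu_m\le1$, and we put $\mu_{m+1}=1$.

The search directions conform to the linear constraints but ignore the narrow valleys created by the penalty terms. For this reason the step-length tolerance in [12] is divided by a factor $\theta$ that grows like $1/\mu_1$, and Section 6 of [12] warns that GSS will be slow when penalty parameters are small. The algorithm also admits extra directions, which play no part in its analysis. This suggests a question. *Can extra directions, chosen with no knowledge of $f$ and $c$, make up for small penalty parameters, and at what rate of exchange?*

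The answer is expressed by the function

$$\Pi(\theta)=\prod_{j=1}^{m+1}\max\big\{1,(\theta\mu_j)^{-1/2}\big\}. \tag{3}$$

In the following summary, the upper bounds assume smoothness and a rank condition on the constraints. Constants depend on these assumptions, on the dimension, and on the initial optimality gap in (2).

1. For each $\theta\in[1,1/\mu_1]$, an explicit set of $O(\Pi(\theta))$ directions solves (2) to primal–dual accuracy $O(\omega)$ in $O(\theta\omega^{-2})$ iterations (Theorem 4.1). No predetermined sets of that size do better when, as in [12], the step length never increases (Theorem 5.1).
2. The choice $\theta=1/\mu_2$ costs $O(\omega^{-2}/\sqrt{\mu_1\mu_2})$ evaluations. After one short line search the original stopping criterion of [4] holds up to a constant, and the outer iteration retains its global convergence (Theorem 4.2 and Corollary 4.3).
3. This number of evaluations is necessary for the methods in item 1 when polls are complete. It is also necessary for all descent methods with rotation-invariant random steps (Theorem 5.2).

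Thus only the two smallest penalty parameters determine the order of the cost. With a single general constraint, the cost falls from order $\mu_1^{-1}$ to order $\mu_1^{-1/2}$, although the method builds no model and remembers no earlier step.

Direct search on penalty functions is analyzed in [15, 12, 3]; see [7] for a survey. Worst-case bounds for direct search begin with Vicente [17], are refined in [14], and are extended to linear constraints in [11] and recently by Roberts and Royer [16]. Bounds of this kind measure curvature by a single Lipschitz constant. For (2) they give order $\omega^{-2}/\mu_1$ once the sufficient decrease constant is tuned. Large search patterns go back to Dennis and Torczon [5], but Dodangeh, Vicente, and Zhang [6] showed that no positive spanning set improves the order in $n$ of the standard bound.

The closest precedents come from other fields. Beskos, Roberts, Thiery, and Pillai [2] study the Metropolis algorithm on a flat ridge. They find that long, rarely accepted proposals pay off in codimension one, break even in codimension two, and lose in higher codimension. The same three cases appear in Section 6. Gower and Richtárik [9] obtain a square-root dependence on the condition number for a Gaussian method for linear systems in two variables. We know of no earlier result of this type for direct search.

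Section 2 reviews the subproblem solver. Section 3 constructs the directions and proves the central stationarity result. Sections 4 and 5 give the upper and lower bounds. Section 6 treats a common penalty parameter, and Section 7 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2 The subproblem solver of Kolda, Lewis, and Torczon

### 2.1 Notation

Norms are Euclidean unless marked otherwise. The rows $a_i^T$ of $A$ are scaled to unit length, and $\mathcal B=\{x\mid Ax\ge b\}$. The Jacobian of $c$ is $J$, and

$$\bar\lambda_j(x)=\lambda_j+c_j(x)/\mu_j$$

is the first-order multiplier estimate. Thus $\nabla\Phi=\nabla f+J^T\bar\lambda$. An *evaluation* is a computation of $f$ and $c$ at one trial point.

### 2.2 The linear constraints and their cones

For $x\in\mathcal B$ and $\Delta>0$, the *working set* consists of the indices $i$ with $a_i^Tx-b_i\le\Delta$. Let $T=T(x,\Delta)$ be the cone of vectors $v$ with $a_i^Tv\ge0$ for all these indices. If $v\in T$ and $\|v\|\le\Delta$, then $x+v\in\mathcal B$. The projection onto $T$ satisfies

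$$\|P_T(g)\|=\max\{g^Tv\mid v\in T,\ \|v\|\le1\}, \tag{4}$$

so its norm cannot increase when the cone shrinks.

For each working set, fix a matrix $Z$ whose columns are an orthonormal basis for the null space of the working constraints. Also fix a finite set $\mathcal G$ of unit vectors that generates $T$ and contains the columns of $Z$ and $-Z$. There are finitely many working sets, so there are constants $G$ and $\kappa>0$ with $|\mathcal G|\le G$ and

$$\max_{d\in\mathcal G}g^Td\ge\kappa\|P_T(g)\|\quad\text{whenever }P_T(g)\ne0. \tag{5}$$

To see (5), write $P_T(g)$ as a nonnegative combination of linearly independent generators and use $g^TP_T(g)=\|P_T(g)\|^2$; compare [13].

### 2.3 The GSS algorithm

The following is Algorithm 3.1 of [12], with unit directions in $T$ and the stopping rule that [12] uses for subproblems.

> **Step 0. [Initialization].** Choose $x_0\in\mathcal B$ and positive numbers $\Delta_0$, $\delta$, $\hat\alpha$. Set $\ell=0$.
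>
> **Step 1. [Directions].** Choose a finite set $\mathcal D_\ell\subset T(x_\ell,\Delta_\ell)$ of unit vectors that contains the current $\mathcal G$.
>
> **Step 2. [Success].** If some $d\in\mathcal D_\ell$ satisfies $\Phi(x_\ell+\Delta_\ell d)<\Phi(x_\ell)-\hat\alpha\Delta_\ell^2$, take any such point as $x_{\ell+1}$ and set $\Delta_{\ell+1}=\Delta_\ell$.
>
> **Step 3. [Failure].** Otherwise, stop if $\Delta_\ell\le\delta$. If $\Delta_\ell>\delta$, set $x_{\ell+1}=x_\ell$ and $\Delta_{\ell+1}=\Delta_\ell/2$.
>
> **Step 4. [Advance].** Replace $\ell$ by $\ell+1$ and return to Step 1.

**Algorithm 2.1:** Generating set search for subproblem (2).

### 2.4 Approximate solutions and assumptions

The stopping criterion of [4] is

$$\|P_{T(x,\omega)}(-\nabla\Phi(x))\|\le\omega. \tag{6}$$

We also use the familiar primal–dual form of the optimality conditions for (2); see, for example, [8]. We call $x\in\mathcal B$ an *$\omega$-solution* if some $\nu\in\mathbb R^m$ satisfies

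$$\|P_{T(x,\omega)}(-\nabla f(x)-J(x)^T\nu)\|\le\omega,\qquad \max_j|c_j(x)-\mu_j(\nu_j-\lambda_j)|\le\omega. \tag{7}$$

Taking $\nu=\bar\lambda(x)$ shows that (6) implies (7). Lower bounds for (7) therefore apply to (6).

Our assumptions concern a single pair $(x,\Delta)$ and involve constants $M\ge1$ and $\sigma>0$.

**AS1** *On $\Omega=\{y\in\mathcal B\mid\|y-x\|\le\Delta\}$, the gradients of $f,c_1,\dots,c_m$ are $M$-Lipschitz and have norm at most $M$. Moreover, $|c_j+\mu_j\lambda_j|\le M$ on $\Omega$ for every $j$.*

**AS2** *For all $\nu\in\mathbb R^m$, $\|Z^TJ(x)^T\nu\|\ge\sigma\|\nu\|$.*

AS2 is a quantitative form of the rank condition in [4, 12]. Section 4.3 shows that both assumptions eventually hold, with fixed constants, along the outer iteration.

The letter $C$ denotes constants, at least one, that depend only on $n$, $M$, $\sigma$, and $\kappa$. In particular, they do not depend on $\mu$, $\theta$, $\Delta$, or $\omega$.

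## 3 Enlarged sets of search directions

### 3.1 The directions

Fix $\theta\in[1,1/\mu_1]$ and put $h_j=\sqrt{\theta\mu_j}$. Consider all vectors

$$v=\frac ds+\sum_{j=1}^m t_jz_j,\qquad t_j\in sh_j\mathbb Z,\quad |t_j|<1. \tag{8}$$

Here $d\in\mathcal G\cup\{0\}$, each $z_j$ is a column of $Z$, and $s\in\{1,2,4,\dots\}$ satisfies $sh_1\le1$. Let $\mathcal D_\theta$ consist of the nonzero vectors (8), normalized to unit length. If $Z$ has no columns, let $\mathcal D_\theta=\mathcal G$.

Then $\mathcal G\subseteq\mathcal D_\theta\subset T$, and $\mathcal D_\theta$ depends only on the working set and on the products $\theta\mu_j$. The term $t_jz_j$ is meant to cancel the change in $c_j$ to relative accuracy $h_j$. The scales $s$ remove any need to know $M$ and $\sigma$.

**Lemma 3.1** *Let $m_\theta$ be the number of indices $j$ with $\theta\mu_j<1$. Then*

$$|\mathcal D_\theta|\le2(G+1)(3n)^{m_\theta}\,\Pi(\theta).$$

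**Proof.** If $h_j\ge1$, then $t_j=0$. In particular, $\mathcal D_\theta=\mathcal G$ when $m_\theta=0$. If $h_j<1$, there are at most $n(1+2/(sh_j))\le3n/h_j$ choices of $(z_j,t_j)$. For $j=1$ this bound improves to $3n/(sh_1)$. Multiply these bounds and use $\sum_s1/s\le2$. □

### 3.2 Pivoting and rounding

The first lemma selects basic variables, as in reduced gradient methods. For a square matrix $B$, let $B_j$ denote its leading $j\times j$ block.

**Lemma 3.2** *Under AS1 and AS2, there are distinct columns $z_1,\dots,z_m$ of $Z$ such that $B=J(x)[z_1\ \cdots\ z_m]$ satisfies $\|B_j\|_\infty\le K$ and $\|B_j^{-1}\|_\infty\le K$ for all $j$. The constant $K\ge1$ depends only on $n$, $M$, and $\sigma$.*

The second is a nonlinear version of successive rounding, in the spirit of Babai's nearest-plane procedure [1]. Its point is that a coarse grid in a later variable does not spoil the accuracy of an earlier equation.

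**Lemma 3.3** *Let $K\ge1$, and let $B\in\mathbb R^{r\times r}$ satisfy $\|B_j\|_\infty\le K$ and $\|B_j^{-1}\|_\infty\le K$ for all $j$. Let $F(t)=Bt+E(t)$, where $E:\mathbb R^r\to\mathbb R^r$ is $1/(2K)$-Lipschitz in the maximum norm. Given $0<\epsilon_1\le\dots\le\epsilon_r$ and $\varphi\in\mathbb R^r$, there is a vector $t$ with*

$$t_j\in\epsilon_j\mathbb Z\quad\text{and}\quad|F_j(t)-\varphi_j|\le4rK^3\epsilon_j\qquad(j=1,\dots,r).$$

### 3.3 The relationship between step length and stationarity

With $\mathcal G$ alone, an unsuccessful iteration certifies stationarity to order $\Delta/\mu_1$ [12, Proposition 4.1]. For the residual in (7), the enlarged set replaces $1/\mu_1$ by $\theta$.

**Theorem 3.4** *There is $\bar\Delta\in(0,1]$, depending only on $n$, $M$, and $\sigma$, with the following property. Suppose that AS1 and AS2 hold at $(x,\Delta)$, that $\Delta\le\bar\Delta$, and that*

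$$\Phi(x+\Delta u)\ge\Phi(x)-\theta\Delta^2\quad\text{for all }u\in\mathcal D_\theta.$$

*Then there is $\nu\in\mathbb R^m$ such that*

$$\|P_T(-\nabla f(x)-J(x)^T\nu)\|\le C\theta\Delta,\qquad\max_j|c_j(x)-\mu_j(\nu_j-\lambda_j)|\le C\Delta. \tag{9}$$

*Moreover, $\|\nu\|\le C\theta$, and $\nu_j=\bar\lambda_j(x)$ whenever $\theta\mu_j\ge1$.*

**Proof.** Take $z_1,\dots,z_m$, $B$, and $K$ from Lemma 3.2. Set

$$R=4nK^3,\qquad\gamma=\frac1{8K},\qquad\bar\Delta=\frac{\min\{1/K,\sigma\}}{6\sqrt n\,M},$$

and let $s$ be the least power of two exceeding $4KM$. The indices $j$ with $2Rsh_j\le\gamma$ form an initial segment $1,\dots,r$, possibly empty. Then $\theta\mu_j<1$ for $j\le r$, while $1/\mu_j\le C\theta$ for $j>r$.

*The multipliers.* Put $\nu_j=\bar\lambda_j(x)$ for $j>r$, and define

$$L=f+\sum_{j>r}\Big[\lambda_jc_j+\frac{c_j^2}{2\mu_j}\Big]+\sum_{j\le r}\nu_jc_j.$$

Choose $\nu_1,\dots,\nu_r$ so that $g=\nabla L(x)$ is orthogonal to $z_1,\dots,z_r$. This is a linear system with matrix $B_r^T$. By AS1, the first two terms of $L$ have gradients that are bounded by $C\theta$ and are $C\theta$-Lipschitz on $\Omega$. Hence $\|\nu\|\le C\theta$, and $\nabla L$ is $C\theta$-Lipschitz on $\Omega$. Note that $g=\nabla f(x)+J(x)^T\nu$.

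Let $w_j=c_j(x)-\mu_j(\nu_j-\lambda_j)$, which vanishes for $j>r$. For $y\in\Omega$, write $q_j=c_j(y)-c_j(x)$. Direct expansion gives

$$\Phi(y)-\Phi(x)=L(y)-L(x)+\sum_{j\le r}\frac{2w_jq_j+q_j^2}{2\mu_j}. \tag{10}$$

Changing the signs of $c_j$, $\lambda_j$, and $\nu_j$ together leaves $\Phi$, $L$, and $K$ unchanged. We may therefore assume that every $w_j\le0$.

*The constraints at trial points.* For nonzero $v\in T$, define

$$\Gamma_j(v)=\frac{\|v\|}{\Delta}\Big[c_j\Big(x+\Delta\frac v{\|v\|}\Big)-c_j(x)\Big],$$

and put $\Gamma_j(0)=0$. Then $|\Gamma_j(v)|\le M\|v\|$. Furthermore,

$$\Gamma_j(v)-\nabla c_j(x)^Tv=\|v\|\,\rho_j(v/\|v\|),\qquad \rho_j(u)=\frac{c_j(x+\Delta u)-c_j(x)}\Delta-\nabla c_j(x)^Tu.$$

On the intersection of $T$ with the unit ball, $\rho_j$ is $M\Delta$-Lipschitz and bounded by $M\Delta$. For nonzero $v$ and $v'$ we have

$$\|v\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le2\|v-v'\|.$$

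It follows that $v\mapsto\Gamma_j(v)-\nabla c_j(x)^Tv$ is $3M\Delta$-Lipschitz on all of $T$.

*Finding directions in $\mathcal D_\theta$.* Let $d\in\mathcal G\cup\{0\}$ and $\gamma_1,\dots,\gamma_r\in\{0,\gamma\}$. We claim that there is $v=d/s+\sum_{j\le r}t_jz_j$ with

$$\|v\|\le2\sqrt n,\qquad\gamma_j\le\Gamma_j(v)\le\gamma_j+2Rsh_j\quad(j\le r), \tag{11}$$

and with $v/\|v\|\in\mathcal D_\theta$ unless $v=0$.

This is clear if $r=0$. Otherwise, define $F_j(t)=\Gamma_j(d/s+\sum_{i\le r}t_iz_i)$ for $t\in\mathbb R^r$. The map $F(t)-B_rt$ has Lipschitz constant at most $3\sqrt nM\Delta\le1/(2K)$ in the maximum norm. Lemma 3.3, with $\epsilon_j=sh_j$ and $\varphi_j=\gamma_j+Rsh_j$, gives a grid point $t$ satisfying the bounds on $\Gamma_j$ in (11). For this point,

$$\|t\|_\infty\le2K\|F(t)-F(0)\|_\infty\le2K(2\gamma+M/s)<1.$$

Also $sh_1\le1$, because $r\ge1$. So $v$ has the form (8), and the claim follows.

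If such a vector $v$ is nonzero, apply (10) at $y=x+\Delta v/\|v\|$. There $q_j=\Delta\Gamma_j(v)/\|v\|\ge0$ for $j\le r$, and $g^Tv=g^Td/s$. The hypothesis and the Lipschitz bound for $\nabla L$ yield

$$\frac{\Delta\,(-g^Td)}{s\|v\|}+\sum_{j\le r}\frac{|w_j|q_j}{\mu_j}\le C\theta\Delta^2+\sum_{j\le r}\frac{q_j^2}{2\mu_j}. \tag{12}$$

Since $h_j^2=\theta\mu_j$, we also have

$$q_j^2/\mu_j\le C\theta\Delta^2/\|v\|^2\quad\text{whenever }\gamma_j=0. \tag{13}$$

*The first bound in (9).* Suppose that $\chi=\|P_T(-g)\|$ is positive. By (5), choose $d\in\mathcal G$ with $-g^Td\ge\kappa\chi$, and take every $\gamma_j=0$. By (4),

$$\kappa\chi/s\le-g^Tv\le\chi\|v\|,$$

so $\|v\|\ge\kappa/s$. Now (11)–(13) give $\chi\le C\theta\Delta$.

*The second bound in (9).* Fix $i\le r$. Take $d=0$, $\gamma_i=\gamma$, and all other $\gamma_j=0$. Then $\gamma\le\Gamma_i(v)\le M\|v\|$, so

$$\|v\|\ge\gamma/M,\qquad \gamma\Delta/(2\sqrt n)\le q_i\le M\Delta.$$

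From (12) and (13),

$$|w_i|\le\frac{q_i}2+\frac{C\theta\mu_i\Delta^2}{q_i}\le C\Delta,$$

where the last step uses $\theta\mu_i<1$. □

The threshold $\bar\Delta$ does not shrink with $\mu$. The theorem therefore covers steps so long that the valley bends by much more than its own width.

## 4 The cost of solving the subproblem

### 4.1 Counting iterations

Let $\Lambda=\Phi(x_0)-\inf_{\mathcal B}\Phi$ be the initial optimality gap.

**Theorem 4.1** *Let $\Lambda<\infty$, $1\le\theta\le1/\mu_1$, and $0<\omega\le1$. Run Algorithm 2.1 with the sets $\mathcal D_\theta$ and with*

$$\hat\alpha=\theta,\qquad\delta=\omega/\theta,\qquad\delta\le\Delta_0\le1.$$

*It stops after at most $(2+4\Lambda)\theta\omega^{-2}$ iterations, each using at most $2(G+1)(3n)^{m_\theta}\Pi(\theta)$ evaluations. If $\omega\le\bar\Delta$ and the final pair $(x,\Delta)$ satisfies AS1 and AS2, then $x$ is a $C\omega$-solution.*

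**Proof.** Every step length exceeds $\delta/2$. Each success therefore lowers $\Phi$ by more than $\omega^2/(4\theta)$, so there are at most $4\Lambda\theta\omega^{-2}$ successes. The number of failures is at most $2+\log_2(\theta/\omega)\le2\theta\omega^{-2}$. Lemma 3.1 bounds the cost of an iteration. At termination $\Delta\le\theta\Delta\le\omega$, so the last assertion follows from Theorem 3.4 and (4). □

By (3), $\theta\Pi(\theta)\ge(\mu_1\mu_2)^{-1/2}$ for every $\theta>0$, with equality at $\theta=1/\mu_2$. For that choice only $t_1$ can be nonzero in (8). The directions then form planar fans, each spanned by one generator and one column of $Z$.

### 4.2 Recovering the original stopping criterion

Take $\theta=1/\mu_2$, and let $(x,\Delta)$ be the final pair in Theorem 4.1. We append the following search, returning $x_+=x$ if $Z$ has no columns.

> **Step 1. [Direction].** Using the last poll, choose a column $z$ of $Z$ that maximizes $|c_1(x+\Delta z)-c_1(x)|$. Put $\psi(t)=\Phi(x+tz)+\theta t^2$, $t=0$, and $h=\Delta$.
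>
> **Step 2. [Bisection].** While $h>\mu_1\omega$, halve $h$ and then replace $t$ by a minimizer of $\psi$ on $\{t-h,t,t+h\}$.
>
> **Step 3. [Output].** Return $x_+=x+tz$.

**Algorithm 4.1:** The final line search.

**Theorem 4.2** *In the setting of Theorem 4.1 with $\theta=1/\mu_2$, Algorithms 2.1 and 4.1 together use at most*

$$\frac{6n(G+1)(2+4\Lambda)}{\omega^2\sqrt{\mu_1\mu_2}}+2\Big\lceil\log_2\frac{\mu_2}{\mu_1}\Big\rceil$$

*evaluations. If $\omega\le\bar\Delta$ and $(x,\Delta)$ satisfies AS1 and AS2, then*

$$\|P_{T(x_+,\omega)}(-\nabla\Phi(x_+))\|\le C\omega. \tag{14}$$

**Proof.** The count follows from $m_\theta\le1$, $\Pi(\theta)=\sqrt{\mu_2/\mu_1}$, and $\Delta\le\mu_2\omega$.

The last poll included $\pm z$ and failed, so $\psi(0)\le\psi(\pm\Delta)$. Each pass of Step 2 preserves the relations

$$[t-h,t+h]\subseteq[-\Delta,\Delta],\qquad\psi(t)\le\psi(t\pm h).$$

Thus $\psi'$ vanishes within $\mu_1\omega$ of the final $t$. Since $\psi'$ is $C/\mu_1$-Lipschitz and $\theta|t|\le\omega$, we obtain $|z^T\nabla\Phi(x_+)|\le C\omega$.

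By AS2, some column $z'$ of $Z$ satisfies $|\nabla c_1(x)^Tz'|\ge\sigma/\sqrt n$. A difference quotient of $c_1$ with step $\Delta$ has error at most $M\Delta/2$. The choices of $z$ and $\bar\Delta$ therefore give

$$|\nabla c_1(x_+)^Tz|\ge\sigma/\sqrt n-2M\Delta\ge\sigma/(2\sqrt n).$$

Take $\nu$ from Theorem 3.4, and put $g=\nabla f(x)+J(x)^T\nu$ and

$$L_1=f+\nu_1c_1+\sum_{j=2}^m\Big[\lambda_jc_j+\frac{c_j^2}{2\mu_j}\Big].$$

Since $\nu_j=\bar\lambda_j(x)$ for $j\ge2$, we have $\nabla L_1(x)=g$. Also, $\nabla L_1$ is $C\theta$-Lipschitz on $\Omega$. Hence

$$\nabla\Phi(x_+)=g+e+\zeta\,\nabla c_1(x_+),\qquad\|e\|\le C\omega,\quad\zeta=\bar\lambda_1(x_+)-\nu_1.$$

Because $\pm z\in T$, (4) and (9) give $|z^Tg|\le C\omega$. Taking the inner product of the last display with $z$ shows that $|\zeta|\le C\omega$. Thus $\|\nabla\Phi(x_+)-g\|\le C\omega$.

Finally, movement along $z$ leaves the working constraints unchanged, and $\Delta\le\omega$. So $T(x_+,\omega)\subseteq T(x,\Delta)$, and (14) follows from (4) and (9). □

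### 4.3 Convergence of the outer iteration

We recall the features of the outer iteration of [4, 12] that we need. At iteration $k$, a group of constraints whose violation at $x_k$ is at most $\eta_k$ has its multipliers replaced by $\bar\lambda_j(x_k)$. Every other group has its penalty parameter multiplied by a factor at most $\tau<1$.

Let $\alpha_k<1$ be the largest penalty parameter. The tolerances $(\omega_k,\eta_k)$ are set to $(\alpha_k,\alpha_k^{\alpha_\eta})$ initially and whenever $\alpha_k$ drops. Otherwise they are multiplied by $(\alpha_k,\alpha_k^{\beta_\eta})$. The exponents are fixed and lie in $(0,1)$.

**Corollary 4.3** *Run the outer iteration indefinitely, obtaining $x_k$ as in Theorem 4.2 with $\omega=\omega_k$. Suppose that $f$ and $c$ are twice continuously differentiable, that each subproblem is bounded below, and that $\{x_k\}$ is bounded. Suppose that $J(x_*)Z_*$ has rank $m$ at every limit point $x_*$, where $Z_*$ is an orthonormal basis for the null space of the active linear constraints. Then every limit point is a Karush–Kuhn–Tucker point of (1). Along a subsequence converging to it, $\bar\lambda(x_k)$ converges to its multiplier vector.*

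**Proof.** Section 5 and Appendix A of [12] derive these conclusions, under the stated assumptions, from inequality (14) with a constant independent of $k$. It therefore suffices to show that $\omega_k\to0$ and that AS1 and AS2 hold with fixed constants for large $k$. Finitely many earlier iterations are covered by enlarging the constant.

Each penalty parameter is multiplied by at most $\tau$ whenever it changes. So every positive power of the distinct values of $\alpha_k$ is summable. While $\alpha_k$ is constant, both tolerances decrease geometrically, with ratio at most $\alpha_0^{\beta_\eta}$. Hence $\omega_k\to0$ and $\sum_k\eta_k<\infty$.

An outer iteration either shrinks $|\mu_j\lambda_j|$ or increases it by at most $\eta_k$. These products are therefore bounded. The final poll center lies within $\omega_k$ of $x_k$, so AS1 follows by compactness.

Along any subsequence converging to a point $x_*$, the final working set eventually contains only constraints active at $x_*$. The range of $Z$ then contains the range of $Z_*$. By the rank assumption and continuity of $J$, the best constant in AS2 stays bounded away from zero along the tail of that subsequence. Compactness gives a single $\sigma$ for all large $k$. □

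## 5 Lower bounds

### 5.1 A family of test problems

Let $n\ge m+2$ and $0<\omega\le1/2$. Take no explicit linear constraints, $\lambda=0$, and $x_0=0$. For an orthogonal matrix $U$, write $\xi=Ux$ and define

$$f(x)=\tfrac12\xi_{m+1}^2-\sin(2\omega\xi_n),\qquad c_j(x)=\xi_j\quad(j\le m). \tag{15}$$

Then $\Phi=Q-S$, where

$$Q(x)=\sum_{j=1}^{m+1}\frac{\xi_j^2}{2\mu_j},\qquad S(x)=\sin(2\omega\xi_n).$$

Here $\Phi(x_0)=0$ and $\Lambda=1$. If $\Phi(x)\le0$, then $Q(x)\le1$, and AS1 and AS2 hold at $(x,\Delta)$ with $M=3$ and $\sigma=1$ for every $\Delta\le1$. The upper bounds of Section 4 thus apply to this family with constants independent of $U$, $\mu$, and $\omega$.

The constraints do not involve $\xi_n$, so every $\omega$-solution has $|\cos(2\omega\xi_n)|\le1/2$. If also $\Phi(x)\le0$, then $S(x)\ge Q(x)\ge0$. Consequently,

$$S(x)\ge\sqrt3/2\quad\text{and}\quad\|x\|\ge1/(2\omega). \tag{16}$$

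### 5.2 Predetermined directions

In the next theorem, the sets $\mathcal D_0,\mathcal D_1,\dots$ and the parameters of Algorithm 2.1 are fixed before the run. They may depend on $n$, $\mu$, and $\omega$. The choice among successful trial points is arbitrary. In the absence of linear constraints, the method of Theorem 4.1 belongs to this class.

**Theorem 5.1** *Let $0<\theta\le1/\mu_1$ and $\beta\ge1$. Suppose that the predetermined sets satisfy $|\mathcal D_\ell|\le\beta\Pi(\theta)$. Then there is a problem (15) on which no iterate $x_\ell$ of Algorithm 2.1 is an $\omega$-solution unless*

$$\ell\ge\frac{\theta}{800\,n\beta^2\omega^2}.$$

*In particular, for any $N$, if every set has $N$ directions and is polled completely, then some problem (15) requires at least $\big(800\,n\,\omega^2\sqrt{\mu_1\mu_2}\big)^{-1}$ evaluations.*

**Proof.** Choose $U$ uniformly at random. For a fixed unit vector $d$, the vector $u=Ud$ is uniform on the sphere. The inequality $\Phi(\Delta d)<0$ implies $Q(\Delta d)<2\omega\Delta$, and hence

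$$u_j^2<4\omega\mu_j/\Delta\qquad(j\le m+1).$$

Represent $u$ as $\zeta/\|\zeta\|$, with $\zeta$ standard Gaussian. The event $\|\zeta\|^2\le2n$ is independent of $u$ and has probability at least $1/2$. Since $\Pr(|\zeta_j|\le a)\le\min\{1,a\}$, we get

$$\Pr\big(\Phi(\Delta d)<0\big)\le2\prod_{j=1}^{m+1}\min\Big\{1,\sqrt{8n\omega\mu_j/\Delta}\Big\}=\frac2{\Pi(8n\omega/\Delta)}.$$

For $\theta'\le\theta\le1/\mu_1$, the first factor in (3) and the monotonicity of the others give $\Pi(\theta')\ge\Pi(\theta)\sqrt{\theta/\theta'}$.

Put $\Delta_*=400n\beta^2\omega/\theta$. Until the first success, iteration $\ell$ polls $\mathcal D_\ell$ at the origin with step length $2^{-\ell}\Delta_0$. The probability that the first success occurs with a step length at least $\Delta_*$ is therefore at most

$$2\beta\sqrt{\frac{8n\omega}{\theta\Delta_*}}\ \sum_{i\ge0}2^{-i/2}=\frac{\sqrt2/5}{1-2^{-1/2}}<1.$$

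So for some $U$, every accepted step is shorter than $\Delta_*$. Then $\|x_\ell\|\le\ell\Delta_*$, and (16) gives the first assertion.

For the second, choose $\theta\in(0,1/\mu_1]$ with $\Pi(\theta)=N$, which is possible by continuity. Take $\beta=1$ and use $N\theta=\theta\Pi(\theta)\ge(\mu_1\mu_2)^{-1/2}$. □

In particular, sets of bounded size need order $\omega^{-2}/\mu_1$ iterations even for the test (7). The gain in Theorem 4.1 thus requires the additional directions.

### 5.3 Random directions with arbitrary step lengths

The preceding proof uses the fact that step lengths never increase. For rotation-invariant random directions, no restriction on the step lengths is needed.

An *isotropic descent method* proceeds as follows. At iteration $\ell$ it chooses a number $N_\ell\ge1$ from the history and draws $N_\ell$ steps. Conditionally on the history, each step has a rotation-invariant distribution. The distributions are otherwise arbitrary, and the steps need not be independent. The method evaluates these trial points. It then stays at $x_\ell$ or moves to any trial point at which $\Phi$ is no larger.

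This class contains direct search with independent uniform directions [10], with opportunistic polling treated one trial at a time. It also contains complete polling of any adaptively chosen pattern under a fresh uniform rotation.

**Theorem 5.2** *On any problem (15), the expected number of evaluations made by an isotropic descent method before an iterate is an $\omega$-solution is at least*

$$\frac1{20\,\omega^2\sqrt{\mu_1\mu_2}}.$$

**Proof.** We may work in coordinates in which $U=I$. The method decreases $Q-S$, and we measure its progress by $\Psi=Q+S$. Initially $\Psi=0$. By (16), $\Psi\ge\sqrt3/2$ at any iterate that is an $\omega$-solution.

Suppose that an accepted step $v$ from $x$ changes $Q$ and $S$ by $Q'$ and $S'$. Then $Q'\le S'$. If the step increases $\Psi$, then also $Q'>-S'$, so $|Q'|\le S'\le2\omega|v_n|$. The increase of $\Psi$ is therefore at most

$$Y(x,v)=4\omega|v_n|\ \mathbf 1\big\{|Q(x+v)-Q(x)|\le2\omega|v_n|\big\}.$$

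Fix $x$, and let $v$ be rotation invariant. Condition on $\|v\|$ and on $v_3,\dots,v_{n-1}$. Then $(v_1,v_2,v_n)$ is uniform on a sphere in $\mathbb R^3$ of some radius $\rho$. If $\rho=0$, then $Y=0$. Otherwise, since $Q$ does not involve the last coordinate, the event in $Y$ confines

$$q(v_1,v_2)=\frac{(\xi_1+v_1)^2}{2\mu_1}+\frac{(\xi_2+v_2)^2}{2\mu_2}$$

to a fixed interval of length $4\omega\rho$. For $a\ge0$, the ellipse $\{q\le a\}$ has area $2\pi a\sqrt{\mu_1\mu_2}$. So $(v_1,v_2)$ is confined to a set of area at most $8\pi\omega\rho\sqrt{\mu_1\mu_2}$.

On each hemisphere, $|v_n|$ times the surface element equals $\rho\,dv_1\,dv_2$. The conditional expectation of $Y$ is thus at most

$$4\omega\cdot\frac{2\rho}{4\pi\rho^2}\cdot8\pi\omega\rho\sqrt{\mu_1\mu_2}=16\,\omega^2\sqrt{\mu_1\mu_2}.$$

This bound depends on neither $\rho$ nor $x$.

Let $W$ be the number of evaluations in the statement. We may assume that $\mathbb EW<\infty$, so an $\omega$-solution is reached almost surely. Sum $Y$ over all trial steps made before that time. Conditioning on the history at each iteration and using monotone convergence gives

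$$\sqrt3/2\le16\,\omega^2\sqrt{\mu_1\mu_2}\ \mathbb EW.$$

Since $\sqrt3/32>1/20$, the result follows. □

## 6 Application to a common penalty parameter

Suppose that $\mu_1=\dots=\mu_m=\mu$. Then $\Pi(\theta)=(\theta\mu)^{-m/2}$ for $1\le\theta\le1/\mu$. Let $1\le N\le\mu^{-m/2}$. By Theorems 4.1 and 5.1, the best predetermined sets of order $N$ directions attain (7) in a worst-case number of iterations of order

$$N^{-2/m}\,\mu^{-1}\,\omega^{-2}.$$

When trial points are evaluated in parallel, this is the running time. For complete polls there are three cases.

- If $m=1$, multiplying the number of directions by $N$ divides the number of iterations by $N^2$. The total work falls as well, to order $\mu^{-1/2}\omega^{-2}$.
- If $m=2$, the speedup is linear and the order of the total work is unchanged.
- If $m\ge3$, the speedup is sublinear, and an ordinary generating set gives the best order of total work.

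The bounds also give a reason to keep linear constraints explicit, a choice whose practical effect is noted in the acknowledgments of [12] and credited to R. Kumar. With one general constraint and explicit linear constraints, Theorem 4.2 gives order $\mu^{-1/2}\omega^{-2}$ evaluations. Suppose that a single linear equality is instead penalized with the same parameter and no longer informs the directions. Then $m=2$, and for the methods of Section 5 the worst case rises to order $\mu^{-1}\omega^{-2}$.

## 7 Conclusion

Directions built from the linear constraints and the penalty parameters alone can offset the ill-conditioning of the augmented Lagrangian. Under the usual rank condition, order $\Pi(\theta)$ of them replace the curvature $1/\mu_1$ by $\theta$. Within the class of Theorem 5.1, the best total cost is governed by the geometric mean of the two smallest penalty parameters. This improves the standard bound whenever $\mu_1$ is much smaller than $\mu_2$, and shows that the standard bound is optimal when they are comparable.

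The lower bounds do not cover methods that learn their directions from function values. For deterministic directions, they also leave open the effect of step-length expansions and, for evaluation counts, of opportunistic polling. We have not optimized the constants in the upper bounds, which may grow rapidly with the dimension.

## References

[1] L. Babai, *On Lovász' lattice reduction and the nearest lattice point problem*, Combinatorica, 6 (1986), pp. 1–13.

[2] A. Beskos, G. Roberts, A. Thiery, and N. Pillai, *Asymptotic analysis of the random walk Metropolis algorithm on ridged densities*, Annals of Applied Probability, 28 (2018); arXiv:1510.02577.

[3] A. Brilli, A. L. Custódio, G. Liuzzi, and E. J. Silva, *Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search*, arXiv:2407.21634.

[4] A. R. Conn, N. Gould, A. Sartenaer, and P. L. Toint, *Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints*, SIAM Journal on Optimization, 6 (1996), pp. 674–703.

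[5] J. E. Dennis, Jr. and V. Torczon, *Direct search methods on parallel machines*, SIAM Journal on Optimization, 1 (1991), pp. 448–474.

[6] M. Dodangeh, L. N. Vicente, and Z. Zhang, *On the optimal order of worst case complexity of direct search*, Optimization Letters, 10 (2016), pp. 699–708.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[8] P. E. Gill and D. P. Robinson, *A primal-dual augmented Lagrangian*, Computational Optimization and Applications, 51 (2012), pp. 1–25.

[9] R. M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM Journal on Matrix Analysis and Applications, 36 (2015), pp. 1660–1690.

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM Journal on Optimization, 25 (2015), pp. 1515–1541.

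[11] ——, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Computational Optimization and Applications, 72 (2019), pp. 525–559.

[12] T. G. Kolda, R. M. Lewis, and V. Torczon, *A generating set direct search augmented Lagrangian algorithm for optimization with a combination of general and linear constraints*, Tech. Report SAND2006-5315, Sandia National Laboratories, 2006.

[13] ——, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

[14] J. Konečný and P. Richtárik, *Simple complexity analysis of simplified direct search*, arXiv:1410.0390.

[15] R. M. Lewis and V. Torczon, *A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds*, SIAM Journal on Optimization, 12 (2002), pp. 1075–1089.

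[16] L. Roberts and C. W. Royer, *Polling set construction and worst-case complexity for direct search under polyhedral convex constraints*, Optimization Online, May 2026.

[17] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013), pp. 143–153.

## A Proofs of the pivoting and rounding lemmas

**Proof of Lemma 3.2.** The entries of $JZ$ are at most $M$ in absolute value, and AS2 gives $\det(JZZ^TJ^T)\ge\sigma^{2m}$. By the Cauchy–Binet formula, some $m\times m$ minor of $JZ$ has absolute value at least $2^{-n/2}\sigma^m$.

Expand this minor along its last row. Some cofactor has absolute value at least $1/(mM)$ times that of the minor. Place the column omitted by that cofactor last, and repeat the argument on the cofactor. In the resulting order, every $|\det B_j|$ is bounded below by a positive number depending only on $n$, $M$, and $\sigma$. Cramer's rule bounds $\|B_j^{-1}\|_\infty$, and $\|B_j\|_\infty\le nM$. □

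**Proof of Lemma 3.3.** All norms in this proof are maximum norms. The map $F$ is $2K$-Lipschitz. For fixed $t_{j+1},\dots,t_r$, consider the map

$$(t_1,\dots,t_j)\mapsto(F_1(t),\dots,F_j(t)).$$

It differs from $B_j$ by a $1/(2K)$-Lipschitz map. By the contraction mapping theorem, it is a bijection of $\mathbb R^j$ with a $2K$-Lipschitz inverse.

Start from the solution of $F(t)=\varphi$. For $j=r,r-1,\dots,1$, carry out the following stage. Round $t_j$ to a nearest multiple of $\epsilon_j$. Then adjust $t_1,\dots,t_{j-1}$ to restore $F_i(t)=\varphi_i$ for all $i<j$.

The rounding changes $F$ by at most $K\epsilon_j$, so the adjustment has norm at most $2K^2\epsilon_j$. The whole stage thus moves $t$ by at most $2K^2\epsilon_j$ and changes $F$ by at most $4K^3\epsilon_j$.

A coordinate is never changed after it has been rounded. Equation $j$ holds exactly just before stage $j$, and only stages $j,j-1,\dots,1$ disturb it. At the end, therefore,

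$$|F_j(t)-\varphi_j|\le4K^3\sum_{i\le j}\epsilon_i\le4rK^3\epsilon_j.\qquad\square$$
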